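\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Capacity Analysis of Interconnected Passive Optical Networks: The Minimum Rule Holds for Stars and Can Fail for Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a Next-Generation Passive Optical Network (NG-PON) has been evaluated as the minimum of the capacities of its subnetworks. We examine this rule for PONs whose upstream and downstream traffic share one channel, assuming equal-size packets and fixed routes. $(i)$ For PONs joined by a star, the rule is correct for every gated bandwidth allocation with bounded overhead. $(ii)$ For PONs joined by a ring with strict transit priority, we give one network that violates the rule under every such allocation. With first-come-first-served (FCFS) channels and shortest path routing, there are ring networks that are unstable under Poisson traffic at loads arbitrarily close to $(\sqrt5-1)/2\approx 0.618$ of the predicted capacity, while all loads below $(3-\sqrt5)/2\approx 0.382$ are stable. $(iii)$ For networks of FCFS channels and such rings whose routes visit at most $h\ge2$ subnetworks, the worst-case ratio of the true to the predicted capacity lies between $1/(h+1)$ and $1/h$.
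\end{abstract}

\section{Introduction}
A Passive Optical Network (PON) connects an Optical Line Terminal (OLT) in a central office (CO) to many Optical Network Units (ONUs). Next-Generation PONs (NG-PONs) join several such access networks across a metropolitan area by a packet ring or a passive star. They may also use inexpensive ONUs without light sources, which transmit by modulating an \emph{empty carrier} supplied by the OLT. The upstream and downstream traffic of a PON then take turns on one channel.

Aurzada et al.~\cite{AuSRGM11} gave a capacity and delay analysis of these networks. They determine the load that each subnetwork can carry and take the smallest of the resulting limits as the network capacity. We call this the \emph{minimum rule}. It certainly gives an upper bound. Whether the bound is attained is less clear, because the subnetworks interact. A downstream burst holds back the upstream traffic of a PON. That traffic later enters the metro network as a burst and may cause downstream bursts elsewhere.

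In this paper we determine when this feedback can cost capacity, and bound how much. Packets have equal size, the wavelengths of a PON are treated as one channel, and rings give strict priority to transit traffic, as described in~\cite{AuSRGM11}. Stability means that the backlog grows sublinearly in time. We obtain three results.

(A) For empty-carrier PONs joined by a star, the minimum rule is correct. This holds for every gated dynamic bandwidth allocation (DBA) with bounded overhead, every traffic matrix, and all stationary ergodic traffic (Theorem~\ref{star:thm}).

(B) For empty-carrier PONs joined by a ring, the rule is false. With FCFS channels, the worst-case capacity is between $38\%$ and $62\%$ of the predicted one (Theorems~\ref{guar:thm} and~\ref{fcfs:thm}). For one family of networks we identify the missing constraint, which involves the \emph{product} of an access load and a metro load. No gated DBA restores the rule, although the loss that we prove in this generality is very small (Theorem~\ref{gated:thm}).

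(C) For general networks of FCFS channels and rings with at most $h\ge2$ subnetworks per route, the rule overestimates the capacity in the worst case by a factor between $h$ and $h+1$ (Theorems~\ref{guar:thm} and~\ref{h:thm}).

Section~\ref{lit:sec} discusses earlier work, and Section~\ref{op:sec} describes the subnetworks. Section~\ref{cap:sec} proves the stability results and Section~\ref{inst:sec} the instability results. Section~\ref{num:sec} evaluates an example, and Section~\ref{concl:sec} concludes.

\section{Related Work}
\label{lit:sec}
Gated service with interleaved polling was introduced for PONs in~\cite{KMP02}. The capacity of a single multi-wavelength PON was studied in~\cite{AFRR10,AuSRM10}. Tassiulas and Georgiadis~\cite{TG96} showed that an isolated ring with burst-constrained traffic and link loads below one is stable under every work-conserving policy. These results treat one subnetwork at a time. That suffices when no subnetwork influences its own input, as for a ring whose PONs have separate upstream and downstream channels.

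It is well known that queueing networks can be unstable although all loads are below one~\cite{KS90,RS92}, even at arbitrarily small loads~\cite{Br94}. These examples give the classes at a station very different service times. In an NG-PON all packets on a channel are sent at the same rate. Networks with this property, called networks of Kelly type, are stable under FCFS~\cite{Br96}. They can be unstable under suitably chosen priorities~\cite{DW96} or under MaxWeight scheduling~\cite{BDW19}. Our counterexamples use the alternating starvation mechanism of~\cite{KS90,RS92} and an induction over growing rounds as in~\cite{RS92,Br94}. What we add is that the access and metro rules of~\cite{AuSRGM11} produce this mechanism, with identical packets and shortest path routing. Spatial reuse on the ring takes the place of unequal service times.

Our stability proofs bound all delays up to a finite horizon in terms of each other, a method due to Cruz~\cite{Cr91}. For routes of at most $h$ links, stability is known below load $1/(h-1)$ for FCFS~\cite{CL00} and below $1/(h+1)$ for all work-conserving policies~\cite{LPR04}. Theorem~\ref{guar:thm} adapts these arguments so that a ring of any length counts as one stage. Instability at arbitrarily low loads with identical packets is known when an adversary times the traffic~\cite{BKRSW01,An09}. Theorem~\ref{h:thm} nearly matches the $1/(h+1)$ bound with independent Poisson flows. Theorem~\ref{star:thm} does not follow from the FCFS results~\cite{Br96,CL00}, since gated service reorders packets over times comparable to the workload.

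To our knowledge, the minimum rule for interconnected empty-carrier PONs has been neither proved nor disproved before.

\section{Subnetworks and Their Operation}
\label{op:sec}
All packets have the same size, and buffers are unlimited. The unit of time is a \emph{slot}, the transmission time of a packet on a ring.

\subsection{PON and Star Channels}
A \emph{channel} of capacity $c$ transmits one packet at a time, each in time $1/c$. Its \emph{workload} $V(t)$ is the remaining transmission time of all packets waiting at time $t$. An empty-carrier PON is one channel. An upstream packet waits for it from its generation, and a downstream packet from its arrival at the OLT.

An \emph{FCFS channel} serves packets in order of arrival and does not pause while packets wait. This is the common virtual queue by which~\cite{AuSRGM11} describes an empty-carrier PON, with switchovers neglected as in the capacity analysis there.

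More generally, in a \emph{gated channel} a waiting packet is first granted and later transmitted. Let $e(t)$ be the time at which the packets that hold a grant at time $t$ have all been transmitted, with $e(t)=t$ if there are none. We require, for some constant $s\ge0$ and all $t$:
\begin{itemize}
\item[(G1)] During $[t,e(t)]$ the channel transmits only these packets, and it pauses for at most $s$ in total.
\item[(G2)] Every packet waiting at time $t$ has been granted by time $e(t)+s$.
\end{itemize}
The constant $s$ covers guard times, round trips and switchovers. Decisions may depend on the past in any way.

An FCFS channel is gated with $s=0$. Offline gated service, with any order of transmission within a cycle, is gated. So is interleaved polling with gated grants served in the order of the reports, when the downstream queue is polled like an ONU.

\subsection{Metro Ring}
On a unidirectional \emph{ring}, slots advance by one link per time unit and hold one packet each. A node removes the packets that leave the ring there. It fills each empty slot, including one that it has just emptied, from its FCFS \emph{add queue}. Thus transit traffic has strict priority, and a packet waits only where it enters the ring. No fairness protocol is used. A bidirectional ring consists of two such rings.

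\subsection{Interconnection}
In a \emph{star-connected} NG-PON each CO has an FCFS home channel, which carries the traffic that other COs send to it. In a \emph{ring-connected} NG-PON the COs and further ring nodes lie on one bidirectional ring with shortest path routing.

In both cases a packet visits its source PON, then the metro network, and then its destination PON. The metro network is skipped if the two PONs coincide. A PON visit is skipped if the corresponding end is a ring node or a CO without a PON.

\section{Capacity Analysis}
\label{cap:sec}

\subsection{Network Model}
There are finitely many flows. Flow $f$ follows a fixed route through channels and rings, with constant propagation delays between them. It generates $A_f(t)$ packets by time $t$. We assume $A_f(t)/t\to\lambda_f$ almost surely, as holds for stationary ergodic traffic. Then
\[
\beta(t):=1+\max_f\sup_{r\le t}|A_f(r)-\lambda_f r|=o(t).
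\]
The \emph{load} of a channel or ring link is the total rate of the visits to it divided by its capacity. We write $\rho$ for the largest load. The network starts empty and holds $Q(t)$ packets at time $t$.

The network is \emph{stable} if $Q(t)/t\to0$ almost surely for all such traffic. It is \emph{unstable} if, for independent Poisson flows, $\limsup_t Q(t)/t>0$ with positive probability.

Multiply all rates by a common factor, and let the \emph{critical load} $\rho_c$ be the infimum of the values of $\rho$ at which the network is not stable. The \emph{capacity} is the total traffic rate at $\rho=\rho_c$. Clearly $\rho_c\le1$, and the minimum rule asserts that $\rho_c=1$. Constants in $O(\cdot)$ may depend on the network, the rates and $s$.

\subsection{Bounds for a Single Queue}
Let $W[r,t]$ be the work that arrives at a channel during $[r,t]$, including any initial workload if $r=0$.

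\begin{lemma}\label{gated:lem}
A gated channel has the following properties.

(a) For each $t$ there is $t'\in[t,t+V(t)+2s]$ such that all packets waiting at time $t$ have left by time $t+V(t)+V(t')+3s$. In particular, by time $H$ no packet has stayed longer than $2\sup_{t\le H}V(t)+3s$.

(b) For each fixed $\eta>0$,
\[
V(t)\le\sup_{0\le r\le t}\{W[r,t]-(1-\eta)(t-r)\}+O(1).
\]
\end{lemma}
\begin{IEEEproof}
Put $t'=e(t)+s$. By (G1), $e(t)\le t+V(t)+s$. By (G2), the packets waiting at $t$ have left by $e(t')\le t'+V(t')+s$. If $t'>H$, then $H-t\le V(t)+2s$. This proves (a). We also note that the channel pauses for at most $3s$ during $[t,e(t')]$.

For (b), let $v=1+3s/\eta$ and suppose $V(t)\ge v$. Let $[r,t]$ be the longest interval ending at $t$ on which $V\ge v$. Set $t_0=r$ and $t_{j+1}=e(e(t_j)+s)$. If $t_j\le t$, then $[t_j,t_{j+1}]$ has length at least $v$ and contains pauses of at most $3s$. Hence the pauses in $[r,t]$ total at most $3s+\eta(t-r)$. The workload at $r$ that is not counted in $W[r,t]$ is at most $v$, and (b) follows.
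\end{IEEEproof}

We call a packet stream \emph{$(\alpha,B)$-bounded} if each interval of length $y$ contains at most $\alpha y+B$ of its packets.

\begin{lemma}\label{shape:lem}
Let an initially empty FCFS channel of capacity $c\ge\alpha$ have $(\alpha,B)$-bounded input. Then it holds at most $B+O(1)$ packets, and its output is $(\alpha,B+O(1))$-bounded.
\end{lemma}
\begin{IEEEproof}
Let $r_0$ be the start of the busy period containing $r$, or $r_0=r$ if the channel is idle. At most $\alpha(t-r_0)+B$ packets arrive in $[r_0,t]$, and at least $c(r-r_0)-1$ of them leave before $r$. So at most $\alpha(t-r)+B+1$ of them are present at some time in $[r,t]$.
\end{IEEEproof}

Fix a horizon $H$ and write $\beta=\beta(H)$. Let $\Delta_q\le H$ be the longest time that a packet has spent on one visit to queue $q$ by time $H$. Consider a point on the route of flow $f$, and let $J$ be the sum of $\Delta_q$ over the queues before that point. A packet that passes the point during $[r,t]\subset[0,H]$ was generated during $[r-J-O(1),t]$. Hence, on $[0,H]$,
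\begin{equation}\label{jitter:eqn}
\text{flow $f$ is $(\lambda_f,\ \lambda_fJ+O(\beta))$-bounded at this point.}
\end{equation}
For the same reason $Q(H)=O(\beta+\max_q\Delta_q)$. To prove stability it therefore suffices to show that every $\Delta_q$ is $O(\beta)$.

\subsection{Capacity of Star-Connected PONs}
\begin{theorem}\label{star:thm}
In a star-connected NG-PON with gated PON channels and $\rho<1$, we have $Q(t)=O(\beta(t))$. Hence $\rho_c=1$.
\end{theorem}
\begin{IEEEproof}
Let PON $l$ have capacity $c_l$, upstream rate $U_l$ and downstream rate $D_l$. Let $\lambda_{kl}$ be the rate from PON $k$ to PON $l$. Then
\[
\sum_l\lambda_{kl}\le U_k,\qquad \sum_k\lambda_{kl}\le D_l,\qquad U_l+D_l\le\rho c_l .
\]
Apply (\ref{jitter:eqn}) to the flows for PON $l$ as they leave their sources, and apply Lemma~\ref{shape:lem} to the home channel of CO $l$. It follows that the total input of PON $l$ is $(\rho c_l,\ \sum_k\lambda_{kl}\Delta_k+O(\beta))$-bounded. Lemma~\ref{gated:lem} with $\eta=1-\rho$ gives
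\begin{equation}\label{star:eqn}
\Delta_l\le(M\Delta)_l+O(\beta),\qquad (M\Delta)_l:=\frac{2}{c_l}\sum_k\lambda_{kl}\Delta_k .
\end{equation}

The row sums of $M$ can be close to $2$, so the maximum norm does not suffice. We use the seminorm $\|x\|^2=\sum_lU_lx_l^2$. The Cauchy--Schwarz inequality and $4U_lD_l\le(U_l+D_l)^2$ yield
\[
\|M\Delta\|^2\le\sum_l\frac{4U_lD_l}{c_l^2}\sum_k\lambda_{kl}\Delta_k^2
\le\rho^2\sum_k\Delta_k^2\sum_l\lambda_{kl}\le\rho^2\|\Delta\|^2 .
\]
Thus $\|\Delta\|\le\rho\|\Delta\|+O(\beta)$, and $\Delta_k=O(\beta)$ whenever $U_k>0$. Only these $k$ contribute to the right side of (\ref{star:eqn}), so the bound holds for all PONs. By (\ref{jitter:eqn}) and Lemma~\ref{shape:lem} it holds for the home channels too.
\end{IEEEproof}

\subsection{Guaranteed Capacity with Rings}
\begin{theorem}\label{guar:thm}
Suppose that all channels are FCFS.

(a) A network of channels and rings whose routes make at most $h$ visits to subnetworks is stable if $\rho<1/(h+1)$.

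(b) A ring-connected NG-PON is stable if $\rho<(3-\sqrt5)/2$.
\end{theorem}
\begin{IEEEproof}
Let $J$ bound the sums in (\ref{jitter:eqn}) for all flows as they arrive at a given queue or pass it in transit. For a channel, (\ref{jitter:eqn}) and Lemma~\ref{shape:lem} give $\Delta_q\le\rho J+O(\beta)$.

While a packet waits in an add queue, every slot on the outgoing link is occupied. Let $y$ be the length of the current run of occupied slots. The add queue was empty just before the run, so all $y$ packets reached the node within a time $y+1$. Thus $y\le\rho(y+J)+O(\beta)$, and $\Delta_q\le\rho J/(1-\rho)+O(\beta)$.

For (a), take $J=h\max_q\Delta_q$ and note that $h\rho/(1-\rho)<1$.

For (b), let $J$ be the largest $\Delta_q$ of a PON plus the largest $\Delta_q$ of an add queue. Then $J\le(\rho+\rho/(1-\rho))J+O(\beta)$. The factor is below one when $\rho^2-3\rho+1>0$.
\end{IEEEproof}

\section{Instability Analysis}
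\label{inst:sec}

\subsection{Growing Rounds}
\begin{lemma}\label{round:lem}
Suppose that there are sets of states $\mathcal S(T)$ and constants $g>1$ and $C$ with the following properties for all large $T$.
\begin{itemize}
\item Every state in $\mathcal S(T)$ holds at least $T/C$ packets, and Poisson traffic leads from the empty state to $\mathcal S(T)$ with positive probability.
\item Let the network be in $\mathcal S(T)$, and count time and traffic from this moment. If
\begin{equation}\label{noise:eqn}
|A_f(t)-\lambda_ft|\le T^{2/3}\quad\text{for all $f$ and all $t\le CT$},
\end{equation}
then at a stopping time $t_e\le CT$ the network is in $\mathcal S(T')$ for some $T'\ge gT$.
\end{itemize}
Then the network is unstable. From a state in $\mathcal S(T)$, we have $\limsup_tQ(t)/t>0$ with probability $1-O(T^{-1/3})$.
\end{lemma}
\begin{IEEEproof}
By Kolmogorov's maximal inequality, (\ref{noise:eqn}) fails with probability $O(T^{-1/3})$. The successive values $T_0=T,T_1,\dots$ grow at least by the factor $g$. By the strong Markov property of the Poisson flows, (\ref{noise:eqn}) therefore holds in all rounds with probability $1-O(T^{-1/3})$. Round $m$ then starts by time $C\sum_{j<m}T_j\le CT_m/(g-1)$, with at least $T_m/C$ packets.
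\end{IEEEproof}

When analyzing a round we always assume (\ref{noise:eqn}) with a large enough $C$. All error terms are uniform over the initial state, the traffic and $t\le CT$.

\subsection{A Two-Sided Ring Network}
Place the following on a bidirectional ring, in clockwise order:
\begin{itemize}
\item a sink node;
\item \emph{side 1}, which consists of $n$ pairs (CO, ring node);
\item \emph{side 2}, which consists of $n$ pairs (ring node, CO);
\item a second sink node, and then $4n+2$ nodes without traffic.
\end{itemize}
Each CO has an empty-carrier PON of capacity $c$. The ring node of each pair sends a \emph{feeder} flow of rate $\lambda=dc$ over one link to the PON of that pair. Each PON sends at rate $uc$ to the sink beyond the other side. The $n$ flows from the PONs of side $a$ form \emph{trunk} $a$, of rate $\Lambda=nuc$.

All these routes are shortest paths. Trunk 1 and the feeders of side 2 run clockwise. Trunk 2 and the feeders of side 1 run counterclockwise. The PONs have load $u+d$, and the largest ring load is $\Lambda+\lambda$. We assume
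\begin{equation}\label{loads:eqn}
u+d<\Lambda,\qquad \rho=\Lambda+\lambda<1 .
\end{equation}

Let $Y_a$ be the number of packets in the add queues of trunk $a$. Let $Z_a$ be $Y_a$ plus the number of upstream packets in the PONs of side $a$. A slot that leaves side $a$ empty, in the direction of trunk $a$, is \emph{free}. The trunk is \emph{saturated} while it leaves no free slots. We use two facts.
\begin{itemize}
\item[(F1)] A free slot has found all add queues of its trunk empty within the last $O(1)$ time units, so $Y_a=O(1)$ at that moment. Up to $O(1)$, these queues therefore act together as one work-conserving queue of capacity $1$, and the proof of Lemma~\ref{shape:lem} applies to them.
\item[(F2)] A feeder packet is removed after one link. So \emph{every} feeder of the other side is offered exactly the free slots of trunk $a$, with a constant time shift.
\end{itemize}

Let $\mathcal S(T)$ be the set of states in which each feeder queue of one side is within $T^{3/4}$ of $\lambda T$, and at most $T^{3/4}$ packets are elsewhere. It is reached if each of these feeders generates $\lfloor\lambda T\rfloor$ packets in the first slot and the other flows generate none. By symmetry, we assume that a round starts with the long queues on side 1.

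Let $\tau$ be the first time at which one of these queues is empty. By (F2), the number of packets that each of them has sent by time $r\le\tau$ is
\begin{equation}\label{sent:eqn}
(1-\Lambda)r+Z_2(r)+O(T^{3/4}).
\end{equation}
Hence all of them hold $O(T^{3/4})$ packets at time $\tau$, and
\begin{equation}\label{tau:eqn}
(1-\Lambda-\lambda)\tau=\lambda T-Z_2(\tau)+O(T^{3/4}).
\end{equation}

The next lemma shows that errors do not accumulate from round to round. By the \emph{return path} we mean the following groups of queues, in this order: the PONs of side 2, the add queues of trunk 2, the feeder queues of side 1, and the PONs of side 1.

\begin{lemma}\label{end:lem}
Let the PON channels be gated and fix $\delta>0$. Suppose that trunk 1 is saturated on $[t_s,t_e)$ and leaves a free slot at $t_e\le CT$. Suppose also that the return path holds $o(T)$ packets at some time in $[t_s,t_e-\delta T]$. Then at time $t_e$ the network is in $\mathcal S(T')$, with the long queues on side 2 and $T'\ge t_e-t_s-o(T)$.
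\end{lemma}
\begin{IEEEproof}
During the saturation, the PONs of side 2 receive only their own upstream traffic. By Lemma~\ref{gated:lem}(b) and (\ref{noise:eqn}), their content falls from $o(T)$ to $O(T^{2/3})$ within a time $o(T)$ and stays there. From then on, their output is within $O(T^{2/3})$ of a stream of constant rate.

The same argument now applies to the add queues of trunk 2, since $\Lambda<1$. It applies next to the feeders of side 1, since $\lambda<1-\Lambda$, and last to the PONs of side 1, since $u+d<1$. So the return path holds $O(T^{2/3})$ packets at $t_e$. Also $Y_1(t_e)=O(1)$ by (F1).

Trunk 1 leaves at least $(1-\Lambda)t-O(T^{3/4})$ free slots by time $t$. Each feeder queue of side 2 is therefore empty at some time $O(T^{3/4})$. Up to $O(1)$, its length at $t_e$ is then the supremum over $r\in[0,t_e]$ of its arrivals minus its offered slots in $[r,t_e]$. By (F2) and (\ref{noise:eqn}), these suprema agree for all $n$ feeders up to $O(T^{2/3})$. They are at least $\lambda(t_e-t_s)-o(T)$. We take $\lambda T'$ to be one of them.
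\end{IEEEproof}

A saturation that starts at $t_s$ ends by time $t_s/(1-\Lambda)+o(T)$, because the trunk runs out of packets. So $t_e\le CT$ will hold automatically below.

\subsection{FCFS Channels}
Define
\[
G=\frac{\Lambda d}{1-\Lambda},\qquad
\kappa=u+\frac{1-\Lambda}{c},\qquad
G'=G\,\frac{\kappa-1}{\kappa-u-d},\qquad
\gamma=\frac{\Lambda^2d}{c(\kappa-\Lambda)} .
\]
\begin{theorem}\label{fcfs:thm}
Consider the two-sided network with FCFS channels and loads satisfying (\ref{loads:eqn}).

(a) It is stable if $G<1$.

(b) It is unstable if $\kappa>1$, $\gamma<\kappa$ and $G'>1$.
\end{theorem}

Let $n\to\infty$ with $u$, $d$ and $\Lambda$ fixed, so that $c\to0$. Then $\kappa\to\infty$, $\gamma$ stays bounded, and $G'\to G$. In this limit the theorem identifies the constraint that the minimum rule misses as
\begin{equation}\label{missing:eqn}
\Lambda(1+d)<1 .
\end{equation}

Both parts use a bound on how a burst passes from one side to the other.

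\begin{lemma}\label{transfer:lem}
Let the channels be FCFS. Suppose that $\beta(t)=O(E)$ and that all queues, except possibly the feeder queues of side 1, start with $O(E)$ packets. Let the input of the add queues of trunk 1 be $(\alpha,B)$-bounded on $[0,t]$, where $\alpha\le\Lambda$, and put $\theta=B/(1-\alpha)$. Then on $[0,t]$, up to $O(E)$:
\begin{itemize}
\item $Y_1\le B$;
\item each feeder queue of side 2 holds at most $\lambda\theta$ packets;
\item each PON of side 2 has workload at most $d\theta$;
\item $Z_2\le\Lambda d\theta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We omit the terms $O(E)$. By (F1) and Lemma~\ref{shape:lem}, $Y_1\le B$, and an interval of length $y$ contains at least $((1-\alpha)y-B)^+$ free slots. A feeder queue thus holds at most
\[
\sup_{y\ge0}\{\lambda y-((1-\alpha)y-B)^+\}=\lambda\theta
\]
packets. Its PON therefore has $((u+d)c,\lambda\theta)$-bounded input, and workload at most $\lambda\theta/c=d\theta$.

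Upstream packets stay in the PON for at most this long. So $Z_2\le\Lambda d\theta$ whenever trunk 2 leaves a free slot. While trunk 2 is saturated, $Z_2$ does not increase.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{fcfs:thm}]
(a) Let $\Delta$ be the largest $\Delta_q$ of a PON. By (\ref{jitter:eqn}), the input of each trunk is $(\Lambda,\Lambda\Delta+O(\beta))$-bounded. Lemma~\ref{transfer:lem} and its mirror image give $\Delta\le G\Delta+O(\beta)$. Hence $\Delta=O(\beta)$, and the lemma bounds all queues by $O(\beta)$.

(b) We analyze one round. Put $E=T^{3/4}$ and $x(t)=\sup_{r\le t}Z_2(r)$.

\emph{Step 1: Side 2 stays quiet at first.} By (\ref{sent:eqn}), the work that has reached a PON of side 1 by time $r\le\tau$ is
\[
\kappa r+Z_2(r)/c+O(E).
\]
Since $\kappa>1$, the PON has been idle for only $O(E)$. So this expression is also the departure time of a packet that arrives at time $r$.

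Fix $r\le\tau$. Apart from $O(E)$ packets, the upstream packets that depart by time $\kappa r$ were generated by time $r$. If two of them depart within a time $y$ of each other, their generation times differ by at most $(y+x(r)/c)/\kappa+O(E)$. Lemma~\ref{transfer:lem} therefore applies on $[0,\kappa r]$, with $\alpha=\Lambda/\kappa$ and $B=\Lambda x(r)/(\kappa c)+O(E)$. It gives
\[
x(\kappa r)\le\gamma\,x(r)+O(E).
\]
We iterate this inequality and use $x(r)\le r+O(E)$. For each fixed $j$ we obtain $x(\kappa\tau)\le(\gamma/\kappa)^j\kappa\tau+O(E)$. Since $\gamma<\kappa$, and $\tau=O(T)$ by (\ref{tau:eqn}), it follows that $x(\kappa\tau)=o(T)$.

Put $t^*=\kappa\tau$. By Lemma~\ref{transfer:lem}, $Y_1$ and the workloads of side 2 are also $o(T)$ on $[0,t^*]$. By (\ref{tau:eqn}),
\[
\tau=\frac{dT}{\kappa-u-d}+o(T).
\]

\emph{Step 2: Trunk 1 saturates.} For $r\ge\tau$, and as long as $x(r)=o(T)$, the feeder queues of side 1 hold $o(T)$ packets. The work that has reached a PON of side 1 by time $r$ is then $t^*+(u+d)(r-\tau)+o(T)$. A packet generated at time $r$ therefore departs at
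\begin{equation}\label{dep:eqn}
\max\{r,\ t^*+(u+d)(r-\tau)\}+o(T).
\end{equation}
Thus the packets generated before $r(y)=\min\{t^*+y,\ \tau+y/(u+d)\}$ have reached the ring by time $t^*+y$, apart from $o(T)$ of them. By that time trunk 1 has sent at most $\Lambda\tau+y+o(T)$ packets. Note that $\Lambda(t^*-\tau)=(1-\Lambda)G'T+o(T)$. Provided that $x(r(y))=o(T)$, we obtain
\begin{equation}\label{Y:eqn}
Y_1(t^*+y)\ge\min\Big\{\Big(\frac{\Lambda}{u+d}-1\Big)y,\ (1-\Lambda)(G'T-y)\Big\}-o(T).
\end{equation}
For $y\le(u+d)(t^*-\tau)$ we have $r(y)\le t^*$, so the proviso holds by Step 1. Since $\Lambda>u+d$, trunk 1 is saturated from a time $t_s=t^*+o(T)$ at least until the end of this range. Let $t_e$ be the time of its next free slot.

\emph{Step 3: The saturation lasts.} The feeders of side 2 send $o(T)$ packets during $[t^*,t_e]$. So the workloads of side 2 remain $o(T)$, and $x(t_e)=o(T)$ by (F1). Hence (\ref{dep:eqn}) and (\ref{Y:eqn}) hold up to $t_e$, which gives
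\[
t_e\ge t^*+G'T-o(T).
\]
By (\ref{dep:eqn}), the workloads of side 1 are $o(T)$ at time $t^*+(u+d)(t^*-\tau)/(1-u-d)$. The whole return path then holds $o(T)$ packets. Because $u+d<\Lambda$, this time precedes $t_e$ by at least $\delta T$ for a fixed $\delta>0$. Lemma~\ref{end:lem} gives $T'\ge G'T-o(T)$, and Lemma~\ref{round:lem} applies with any $g\in(1,G')$.
\end{IEEEproof}

\subsection{Arbitrary Gated Channels}
A gated DBA may favor upstream traffic within each cycle, and it may cut a downstream burst at a different point in each PON. Neither restores the minimum rule. We make no attempt to optimize the constants.

\begin{theorem}\label{gated:thm}
Let $u=d=10^{-5}$ and $\Lambda=1-d/30$. Take $n$ so large that $c=\Lambda/(nu)\le(1-\Lambda)/5$. Then the two-sided network has $\rho<1$ and is unstable for every choice of gated PON channels.
\end{theorem}
\begin{IEEEproof}
Since $\lambda=dc<1-\Lambda$, (\ref{loads:eqn}) holds. We analyze one round and put $w=dT$.

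\emph{Step 1: Side 1 holds back upstream traffic.} By (\ref{tau:eqn}), $\tau\le w/4$. So each PON of side 1 has workload at least $3w/4-o(T)$ at time $\tau$. If less than $w/3$ of this work is granted at time $\tau$, then by (G1) and (G2) more than $w/3$ is granted at time $e(\tau)+s$. In either case there is a time $r\in[\tau,\tau+w/3+2s]$ at which the granted work is at least $w/3$. By (G1), packets generated after $r$ do not leave before $r+w/3$.

If $r\le\tau+w/6$, the PON therefore holds at least $ucw/6-o(T)$ upstream packets at time $\tau+w/3$. Otherwise it does so at time $\tau+w/2$. One of these two times works for at least half of the PONs, and at that time $Z_1\ge\Lambda w/12-o(T)$. The trunk sends at most one packet per slot, so
\begin{equation}\label{mass:eqn}
Z_1(t)\ge w/13-(1-\Lambda)t\qquad\text{for } t\ge w .
\end{equation}

\emph{Step 2: Trunk 1 saturates.} At a time $r\ge\tau$, a feeder queue of side 1 holds at most $\lambda r+o(T)$ packets. For its PON this gives
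\[
W[r,t]\le dr+2d(t-r)+o(T).
\]
For $r<\tau$ we have $W[r,t]\le w+2dt+o(T)$. Lemma~\ref{gated:lem}(b) with $\eta=1/4$ now gives $V(t)\le dt+o(T)$ for $t\ge3w$.

By Lemma~\ref{gated:lem}(a), the packets in this PON at a time $t\ge4w$ arrived after $t/(1+3d)$. Hence $Z_1(t)-Y_1(t)\le3dt+o(T)$. With (\ref{mass:eqn}) this yields
\[
Y_1(t)\ge d\,(T/13-4t)-o(T).
\]
So trunk 1 is saturated on $[4w,T/60]$. Let $t_e$ be the time of its next free slot.

\emph{Step 3: The return path empties.} The following statements hold until $t_e$, up to $o(T)$.
\begin{itemize}
\item Each PON of side 2 receives downstream work of at most $4dw$, all of it by time $4w$. By Lemma~\ref{gated:lem}, it delays packets by at most $8dw$ and is empty from time $5w$ on.
\item Hence $Z_2\le8dw$, and $Z_2$ vanishes from time $5w+8dw/(1-\Lambda)=245w$ on.
\item The feeder queues of side 1 then hold at most $245\lambda w$ packets and drain at rate $1-\Lambda-\lambda\ge4c$. They are empty from time $246w$ on.
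\item The workloads of side 1 are then at most $246dw$, and they vanish by time $247w$.
\end{itemize}
Since $247w<T/100$, Lemma~\ref{end:lem} applies with $t_s=4w$. In particular $Z_1(t_e)=o(T)$. Then (\ref{mass:eqn}) gives $t_e\ge30T/13-o(T)$. Thus $T'\ge2T$, and Lemma~\ref{round:lem} applies.
\end{IEEEproof}

\subsection{Routes through $h$ Subnetworks}
Take $h\ge2$ unidirectional rings, indexed modulo $h$. For each $k$ there is a \emph{class} $k$ of $n$ flows, each of rate $\lambda$. In this subsection $\Lambda=n\lambda$.

A flow of class $k$ visits the rings $k+1,k+2,\dots,k+h-1$ in this order. On each of them it uses a single link, and we call its add queue there a \emph{crossing}. Different crossings use different links. Finally, all flows of class $k$ enter ring $k$ through one add queue, called \emph{head} $k$. They travel over the links of all $(h-1)n$ crossings of ring $k$ and then leave the network.

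Each route visits $h$ subnetworks, and $\rho=\Lambda(1+1/n)$.

\begin{theorem}\label{h:thm}
If $1/h<\Lambda<1-1/n$, then this network has $\rho<1$ and is unstable. With positive probability, its long-run throughput under Poisson traffic is one packet per slot, while $h\Lambda$ packets per slot are offered.
\end{theorem}
\begin{IEEEproof}
A state belongs to $\mathcal S(T)$ if there are an index $k$ and numbers $a_0\ge\dots\ge a_{h-2}\ge0$ with sum $T$ such that:
\begin{itemize}
\item for $0\le j\le h-2$, each flow of class $k+j$ has $\lambda a_j$ packets in its crossing on ring $k-1$, up to an error of $(h-1-j)T^{4/5}$;
\item at most $T^{3/4}$ packets are elsewhere.
\end{itemize}
We put $a_{h-1}=0$ and note that $a_0\ge T/h$.

To reach such a state, let each flow of class $k-1$ generate $\lfloor\lambda T\rfloor$ packets in one slot. Once these packets occupy ring $k-1$, let each flow of class $k$ do the same. Let nothing else be generated. The packets of class $k$ collect in their crossings on ring $k-1$. When head $k-1$ empties, the state is in $\mathcal S(T)$ with $a_0=T$. We now analyze one round.

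\emph{Step 1: Head $k$ becomes busy.} Class $k-1$ starts with at most $T^{3/4}$ packets. So ring $k-1$ offers each crossing at least $(1-\Lambda)t-O(T^{3/4})$ empty slots by time $t$. The $n$ crossings of class $k$ on this ring cannot empty before time $\lambda a_0/2$, and $n(1-\Lambda)>1$. Therefore head $k$ is nonempty throughout $[t_s,\lambda a_0/2]$ for some $t_s=O(T^{3/4})$. Let $t_e$ be the first time after $t_s$ at which it is empty.

\emph{Step 2: The other heads are cut off.} A packet of another class must pass a crossing on ring $k$ before it reaches its head. These crossings are blocked while head $k$ is busy. So only $O(T^{3/4})$ such packets are beyond their crossing on ring $k$ initially or get beyond it by time $t_e$. These packets are delayed only by one another. They have therefore left by time $O(T^{3/4})$, and from then on the other heads are idle.

Before ring $k$, each flow thus sees a series of unit-rate queues that are interrupted only during the first $O(T^{3/4})$ slots. For a flow of class $k+j$, this series holds $(\lambda a_j-(1-\lambda)t)^++o(T)$ packets at time $t\le t_e$. Consequently head $k$ holds
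\[
\min\{nt,\ \Lambda(a_0+t)\}-t+o(T)
\]
packets. Since $t_e\ge\lambda a_0/2$, we get $t_e=\Lambda a_0/(1-\Lambda)+o(T)$.

\emph{Step 3: The state at time $t_e$.} All the series of queues have drained by time $\lambda a_0/(1-\lambda)+o(T)$, which precedes $t_e$ by a constant multiple of $T$. By (\ref{noise:eqn}), they hold $O(T^{2/3})$ packets at $t_e$.

For $1\le j\le h-1$, a flow of class $k+j$ then has $\lambda(a_j+t_e)$ packets in its crossing on ring $k$. Its error has grown by $O(T^{3/4})$, which is less than $T^{4/5}$. The state is therefore in $\mathcal S(T')$, with index $k+1$, with $a'_j=a_{j+1}+t_e$, and with
\[
T'=T-a_0+(h-1)t_e=T+\frac{h\Lambda-1}{1-\Lambda}\,a_0+o(T).
\]
Since $h\Lambda>1$ and $a_0\ge T/h$, Lemma~\ref{round:lem} applies.

In the first $t$ slots of a round the network delivers $t+O(T^{3/4})$ packets. The length of the round and $T'$ are both of order $T$. Hence the throughput is $1$ on the event that (\ref{noise:eqn}) holds in all rounds.
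\end{IEEEproof}

\subsection{Summary of the Analysis}
\begin{corollary}
Suppose that all channels are FCFS. Let $\rho_{\rm ring}$ be the infimum of $\rho_c$ over all ring-connected NG-PONs and traffic matrices. Let $\rho_h$ be its infimum over all networks of channels and rings whose routes make at most $h\ge2$ visits to subnetworks. Then
\[
\frac{3-\sqrt5}{2}\le\rho_{\rm ring}\le\frac{\sqrt5-1}{2},
\qquad
\frac1{h+1}\le\rho_h\le\frac1h .
\]
\end{corollary}
\begin{IEEEproof}
The lower bounds are Theorem~\ref{guar:thm}.

If $(\sqrt5-1)/2<\Lambda<1$, then $\Lambda^2>1-\Lambda$. We can thus choose $d<\Lambda$ with $G>1$, and then $0<u<\Lambda-d$. Theorem~\ref{fcfs:thm}(b) applies for large $n$, and $\rho\to\Lambda$ as $n\to\infty$.

For the last bound, let $n\to\infty$ and $\Lambda\downarrow1/h$ in Theorem~\ref{h:thm}.
\end{IEEEproof}

\section{Numerical Results}
\label{num:sec}
We evaluate Theorem~\ref{fcfs:thm} for line rates used in~\cite{AuSRGM11}, namely 1~Gb/s for a PON channel and 10~Gb/s for the ring. Thus $c=0.1$. We take $n=30$ PONs per side and $u:d=5:9$. The total traffic is $r_T=60(u+d)$~Gb/s. The PONs limit it to 60~Gb/s and the ring limits it to 52.8~Gb/s, so the minimum rule predicts 52.8~Gb/s. The following values are computed from the formulas and involve no simulation.

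\begin{center}
\begin{tabular}{cccccccl}
$r_T$ [Gb/s] & PON load & Ring load & $G$ & $G'$ & $\gamma$ & $\kappa$ & Conclusion\\ \hline
39.3 & 0.655 & 0.744 & 0.99 & 0.86 & 0.82 & 3.22 & stable\\
40.8 & 0.680 & 0.772 & 1.17 & 1.01 & 1.04 & 2.96 & unstable\\
42.0 & 0.700 & 0.795 & 1.35 & 1.15 & 1.27 & 2.75 & unstable\\
44.8 & 0.747 & 0.848 & 1.92 & 1.60 & 2.09 & 2.27 & unstable
\end{tabular}
\end{center}

Since $G$ increases with $r_T$, the capacity lies between 39.3 and 40.8~Gb/s, about three quarters of the prediction. If the same nodes are joined by a star with 10~Gb/s home channels, Theorem~\ref{star:thm} gives stability up to 56~Gb/s, where the home channels of the sinks are full.

An unstable network that starts empty may run for a long time before a large enough fluctuation occurs. We do not estimate this time. Once it is in $\mathcal S(T)$ with $T$ large, however, Lemma~\ref{round:lem} shows that the oscillation keeps growing with probability close to one.

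\section{Conclusions}
\label{concl:sec}
For empty-carrier PONs with gated service, the validity of the minimum rule depends on the metro network. A star attains the predicted capacity under every gated DBA. On a ring with strict transit priority, one burst can block many nodes at once, and no gated DBA attains the prediction in all networks. For networks of FCFS channels and rings with $h$ subnetworks per route, the prediction is too large in the worst case by a factor between $h$ and $h+1$.

The exact values of $\rho_{\rm ring}$ and $\rho_h$ remain open. Our counterexamples use non-uniform traffic and do not contradict the simulated scenarios of~\cite{AuSRGM11}. For a ring combined with a star, with FCFS channels, we have only the guarantee of Theorem~\ref{guar:thm}(a). Rings with a fairness protocol are outside our model.

\end{document}
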